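# ReLU is the weakest Lipschitz activation function at every width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Width bounds for ReLU networks carry over to any activation function whose networks of width one approximate ReLU on compact sets. This property has been verified for several functions that resemble ReLU. We ask which activation functions have it, and show that a locally Lipschitz function has it if and only if it is not affine. Hence, at every width, networks using sigmoid, $\sin$, $x^2$, or any other such function approximate everything that ReLU networks approximate. In particular, width $d_x+d_y$ suffices for uniform approximation. We then characterize the piecewise $C^1$ activation functions for which width one is universal in $L^p$: they are the non-monotone ones, apart from an explicit family of trapezoid-shaped functions. This settles the case $d_x=d_y=1$ left open for GELU, SiLU, and Mish, and yields the exact minimum width $\max\{d_x,d_y\}$ of bidirectional recurrent networks in $L^p$.

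## 1 Introduction

For two-layer networks of unbounded width, the role of the activation function is completely understood: a continuous activation function is universal exactly when it is not a polynomial (Leshno et al., 1993). Less is known for deep networks of bounded width. The best bounds on the minimum width $w_{\min}$ for universal approximation are usually proved for ReLU, and passing to a general activation function has cost extra neurons.

Kim, Min, and Park (2024) pointed out when this cost can be avoided. If networks of width one using an activation function $\rho$ approximate ReLU on compact sets, then every ReLU neuron can be replaced by a chain of $\rho$ neurons. We call such a function *ReLU-like*. They verified the property for eight functions, each of which is close to linear on the positive axis. This leads to our question:

*Which activation functions are ReLU-like?*

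A network of width one cannot add the outputs of two neurons, so the usual finite-difference constructions are unavailable. Nevertheless, we show that in the locally Lipschitz class the only exceptions are the affine functions.

**Table 1.** Bounds on $w_{\min}$ on the unit cube, for $p\in[1,\infty)$. All activation functions are non-affine.

| Reference | Setting | Activation | Bound |
|---|---|---|---|
| Hanin and Sellke (2017); Yang et al. (2025) | uniform | ReLU and variants | $\le d_x+d_y$ |
| Kidger and Lyons (2020) | uniform | non-polynomial† | $\le d_x+d_y+1$ |
| Kidger and Lyons (2020) | uniform | polynomial | $\le d_x+d_y+2$ |
| Kim et al. (2024) | $L^p$ | ReLU and variants‡ | $=\max\{d_x,d_y,2\}$ |
| Shin et al. (2025) | $L^p$ | squashable‡ | $=\max\{d_x,d_y,2\}$ |
| Kim et al. (2024) | $L^p$, BRNN | ReLU and variants | $\le\max\{d_x,d_y,2\}$ |
| **Corollary 3** | uniform | locally Lipschitz | $\le w_{\min}$ of ReLU $\le d_x+d_y$ |
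| **Theorem 4** | $L^p$, $d_x=d_y=1$ | piecewise $C^1$ | $=1$ unless monotone or terraced |
| **Theorem 5** | $L^p$, BRNN | piecewise $C^1$ | $=\max\{d_x,d_y\}$ |

† Continuous, and continuously differentiable at some point with nonzero derivative.
‡ Non-monotone functions require $d_x+d_y\ge3$.

### 1.1 Related works

**Replacing the activation function.** Kim et al. (2024) show that Softplus, Leaky-ReLU, ELU, CELU, SELU, GELU, SiLU, and Mish are ReLU-like. Yang et al. (2025) use the same reduction for uniform approximation. Zhang et al. (2024) simulate ReLU networks with a broad class of activation functions, in general at three times the width.

The closest work is that of Shin et al. (2025). They study *squashable* functions, whose width-one networks approximate the identity and the step function, and show that all non-affine analytic functions are squashable. This suffices for $L^p$ approximation, but it does not provide a uniform simulation of ReLU networks.

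**Universality at width one.** Leaky-ReLU networks of width one approximate all continuous monotone functions (Duan et al., 2022). Cai (2023) obtains universality at width one by combining Leaky-ReLU with a second activation function, or by using a specially designed function with infinitely many extrema. For a single standard non-monotone activation function, Kim et al. (2024) and Shin et al. (2025) leave $w_{\min}\in\{1,2\}$ undecided when $d_x=d_y=1$.

**Techniques.** We borrow several classical ideas.

- Cones of attainable vector fields come from geometric control (Jurdjevic and Kupka, 1981) and were used for neural flows by Li et al. (2022).
- Concavity of $|g'|^{-1/2}$ is the weak form of a nonnegative Schwarzian derivative (de Melo and van Strien, 1993).
- Section 4.2 follows De Giorgi's improvement-of-flatness scheme, with a blow-up argument in the style of Simon (1997).

### 1.2 Summary of results

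- Theorem 1 states that a locally Lipschitz function is ReLU-like if and only if it is not affine. Hölder continuity is not enough.
- Theorem 2 gives a local criterion, which applies to any continuous function that is Lipschitz on some interval.
- Corollary 3 transfers uniform approximation results from ReLU networks without changing the width.
- Theorem 4 determines the piecewise $C^1$ activation functions that are universal in $L^p$ at width one.
- Theorem 5 gives the exact minimum widths in $L^p$ of recurrent networks (RNNs) and bidirectional RNNs (BRNNs) for all non-affine piecewise $C^1$ activation functions.

### 1.3 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 proves Theorem 2, Section 5 proves Theorem 4, and Section 6 concludes. The appendices contain the proofs of technical lemmas, the counterexamples, and the recurrent case.

## 2 Problem setup and notation

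Let $\rho:\mathbb R\to\mathbb R$ be continuous. A $\rho$ network is a map
$$t_L\circ\rho\circ t_{L-1}\circ\cdots\circ\rho\circ t_1,\qquad L\ge1,$$
where the $t_\ell$ are affine and $\rho$ acts coordinatewise. Its width is the largest hidden dimension. We write $w_{\min}$ for the least width at which such networks are dense in the space under discussion, either $C([0,1]^{d_x},\mathbb R^{d_y})$ or $L^p([0,1]^{d_x},\mathbb R^{d_y})$ with $p\in[1,\infty)$.

A *chain* is a $\rho$ network all of whose dimensions equal one. A function on a compact set $\mathcal S\subset\mathbb R$ is *reachable* if it is a uniform limit of chains on $\mathcal S$. Reachability is preserved by restriction and by uniform limits. It is also preserved by composition. Indeed, if $f$ is reachable on $\mathcal S$ and $g$ on $f(\mathcal S)$, first choose a chain close to $g$, and then use its continuity to choose a chain close enough to $f$.

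We say that $\rho$ is *ReLU-like* if $\mathrm{ReLU}(x)=\max\{x,0\}$ is reachable on every compact interval. By homogeneity, it is enough to check one interval with $0$ in its interior.

A continuous function is *piecewise $C^1$* if finitely many points divide $\mathbb R$ into closed intervals on each of which it is $C^1$. Such a function is locally Lipschitz. It is *terraced* if it is bounded, piecewise affine, and no two of its non-constant maximal affine pieces are adjacent. A trapezoidal bump is terraced, whereas a triangular bump is not.

We write $g^k$ for the $k$-th iterate of $g$. For a compact interval $J$, we write $|J|$ for its length and $\theta J$ for the concentric interval of length $\theta|J|$. The *chord* of $g$ on $J$ is the affine function agreeing with $g$ at the endpoints of $J$.

## 3 Main results

**Simulating ReLU.** Our first result answers the question of the introduction for locally Lipschitz functions.

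**Theorem 1.** *A locally Lipschitz function $\rho:\mathbb R\to\mathbb R$ is ReLU-like if and only if it is not affine.*

The function need not be monotone on any interval or twice differentiable at any point. Theorem 1 comes from the following rigidity statement.

**Theorem 2.** *Suppose that a continuous function $\rho$ is not ReLU-like. Let $g$ be reachable and Lipschitz on a compact interval. Then, in the interior of the interval, either $g$ is constant, or $g$ is $C^1$, $g'$ never vanishes, and $|g'|^{-1/2}$ is concave.*

To deduce Theorem 1, let $\rho$ be locally Lipschitz, non-constant, and not ReLU-like. Apply Theorem 2 to $g=\rho$ on large intervals. Then $|\rho'|^{-1/2}$ is positive and concave on $\mathbb R$, hence constant, and so $\rho$ is affine. Conversely, an affine $\rho$ produces only affine chains.

Theorem 2 also shows that a continuous $\rho$ is ReLU-like as soon as it is Lipschitz on one interval where both alternatives fail. Appendix C shows that the concave alternative is a real obstruction. It also gives, for each $\alpha\in(0,1)$, a monotone, non-affine, locally $\alpha$-Hölder function that is not ReLU-like.

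**Corollary 3.** *Let $\rho$ be locally Lipschitz and non-affine. On any compact set, every ReLU network is a uniform limit of $\rho$ networks of the same width. In particular, $w_{\min}\le d_x+d_y$ for $\rho$ networks to be dense in $C([0,1]^{d_x},\mathbb R^{d_y})$.*

*Proof.* We use the substitution of Kim et al. (2024). The pre-activations of the given network lie in some interval $[-R,R]$. Replace every ReLU by the same chain $h_n$, where $h_n\to\mathrm{ReLU}$ uniformly on $[-R-1,R+1]$. The width is unchanged, and induction on the layers gives uniform convergence. Finally, ReLU networks of width $d_x+d_y$ are dense in $C([0,1]^{d_x},\mathbb R^{d_y})$ (Hanin and Sellke, 2017). ∎

Compared with Kidger and Lyons (2020), this saves one neuron for sigmoid, $\tanh$, and $\sin$, and two for polynomials. For monotone $\rho$, the bound matches known lower bounds when $d_y=1$ (Johnson, 2019; Ren and Lim, 2026, Theorem E.1), and when $d_y\le d_x\in\{2,3,4,7,8\}$ (Chu and Weinkove, 2026).

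**Universality at width one.** With ReLU available, we can decide when chains alone are universal.

**Theorem 4.** *Let $\rho$ be piecewise $C^1$ and non-affine. Then $\rho$ networks of width one are dense in $L^p([0,1],\mathbb R)$ if and only if $\rho$ is neither monotone nor terraced. Consequently, for $L^p([0,1]^{d_x},\mathbb R^{d_y})$,*
$$w_{\min}=\begin{cases}\max\{d_x,d_y,2\}&\text{if $\rho$ is monotone or terraced},\\ \max\{d_x,d_y\}&\text{otherwise.}\end{cases}$$

Thus each of GELU, SiLU, Mish, HardSwish, $\sin$, $x^2$, and $|x|$ is universal at width one on its own. In particular, the condition $d_x+d_y\ge3$ in Theorem 2 of Kim et al. (2024) cannot be removed.

**Theorem 5.** *Let $\rho$ be piecewise $C^1$ and non-affine, and let $T\in\mathbb N$. The minimum width for $\rho$ RNNs to be dense in the past-dependent functions in $L^p([0,1]^{d_x\times T},\mathbb R^{d_y\times T})$ is the value in Theorem 4. The minimum width for $\rho$ BRNNs to be dense in the whole space is $\max\{d_x,d_y\}$.*

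For example, ReLU BRNNs of width one are universal for scalar sequences. Appendix D gives the definitions and the proof.

## 4 Simulating ReLU at width one

We first describe two ways of building ReLU from maps close to the identity. We then show that if neither is available, the slopes of reachable functions satisfy a Harnack inequality. The resulting maximum principle proves Theorem 2.

### 4.1 Two constructions of ReLU

The first construction repeatedly pushes one end of an interval inward while barely moving the rest. The three lemmas of this subsection are proved in Appendix A.

**Lemma 6.** *Suppose that for each $\eta\in(0,1/4)$ there are $\delta>0$ and a reachable $g:[0,1]\to\mathbb R$ such that*
$$g\ge\delta\ \text{ on }[0,1],\qquad g\le2\eta\ \text{ on }[0,\eta],\qquad |g(x)-x|\le\eta\delta\ \text{ on }[\eta,1].$$
*Then $\rho$ is ReLU-like.*

The second construction uses flows. Call a continuous function $u$ on an open interval $U$ a *direction* if, for each compact interval $I\subset U$,
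$$\liminf_{t\downarrow0}\ \frac1t\ \inf_{h\text{ a chain}}\ \sup_{x\in I}|h(x)-x-tu(x)|=0.\tag{1}$$
In particular, $u$ is a direction whenever there are reachable maps $\mathrm{id}+t_nu_n$ with $0<t_n\to0$ and $u_n\to u$ locally uniformly on $U$.

**Lemma 7.** *(a) If some direction is not affine, then $1/x$ is reachable on every compact subinterval of $(0,\infty)$.*

*(b) If $\rho$ is not ReLU-like, then every direction is $C^1$ and has a convex derivative.*

**Lemma 8.** *If some reachable function is $C^1$ and non-affine on an interval, then $1/x$ is reachable on every compact subinterval of $(0,\infty)$.*

### 4.2 A Harnack inequality for slopes

For the rest of Section 4, assume that $\rho$ is not ReLU-like. For a $1$-Lipschitz function $g$ on $J=[a,b]$ with chord $\ell_J$, define
$$m(J)=1-\frac{g(b)-g(a)}{b-a},\qquad \beta(J)=\frac{\max_J|g-\ell_J|}{|J|}.$$
Thus $m(J)$ is the mean over $J$ of $1-g'\in[0,2]$, and $\beta(J)$ measures how far $g$ is from affine. We have
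$$\beta(J)\le m(J),\qquad |m(\theta J)-m(J)|\le2\beta(J)/\theta\quad(0<\theta<1).\tag{2}$$
The first inequality holds because $x-g(x)$ is non-decreasing. The second follows by comparing $g$ with $\ell_J$ at the endpoints of $\theta J$.

A *rescaling* $x\mapsto(g(x_0+rx)-y_0)/r$ with $r\ne0$ preserves reachability, the Lipschitz constant, and both quantities. The next two lemmas are proved in Appendix B.

**Lemma 9.** *For each $\theta\in(0,1)$ there is $\varepsilon>0$ such that every reachable $1$-Lipschitz function on an interval $J$ with $m(J)\le\varepsilon$ satisfies*
$$\tfrac34\,m(J)\le m(\theta J)\le3\,m(J).$$

**Lemma 10.** *Let $\theta=10^{-3}$. There is $\varepsilon>0$ such that every reachable $1$-Lipschitz function on an interval $J$ with $m(J)\le\varepsilon$ satisfies $\beta(\theta J)\le\beta(J)/2$.*

On shrinking intervals, $\beta$ therefore decays faster than $m$ can. Since $\beta$ controls the changes of $m$, this forces $m$ to stabilize.

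**Lemma 11.** *There is $C>0$ with the following property. If $g$ is reachable and $1$-Lipschitz on $J$, and differentiable at the center $z$ of $J$, then*
$$C^{-1}m(J)\le1-g'(z)\le C\,m(J).$$

*Proof.* Let $\theta=10^{-3}$, let $\varepsilon$ work in Lemmas 9 and 10, and put $A=1+4/\theta$. Write $m_j=m(\theta^jJ)$ and $\beta_j=\beta(\theta^jJ)$, so that $m_j\to1-g'(z)$.

Suppose first that $m_0\le\varepsilon/A$. By (2), Lemma 10, and induction,
$$\beta_j\le2^{-j}m_0,\qquad m_j\le m_0+\frac2\theta\sum_{i<j}\beta_i\le Am_0\le\varepsilon.$$
Hence $1-g'(z)\le Am_0$. Lemma 9 gives $m_j\ge(3/4)^jm_0$, and so
$$1-g'(z)\ge m_j-\frac2\theta\sum_{i\ge j}\beta_i\ge\big((3/4)^j-A2^{-j}\big)m_0.$$
Fixing a large $j$ gives $1-g'(z)\ge c\,m_0$ for an absolute constant $c\in(0,1)$.

Now suppose that $m_0>\varepsilon/A$. Either $1-g'(z)\ge\varepsilon/A$, or, by continuity, some concentric subinterval has $m=\varepsilon/A$ and the first case applies to it. Either way $1-g'(z)\ge c\varepsilon/A$. Both $m_0$ and $1-g'(z)$ then lie in $[c\varepsilon/A,2]$, so they are comparable. ∎

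### 4.3 A maximum principle (proof of Theorem 2)

**Regularity.** Let $g$ be reachable and Lipschitz, and let $z$ be an interior point. For small $r$, let $L_r$ be the Lipschitz constant of $g$ on $[z-r,z+r]$. We claim that
$$|g'(x)-g'(x')|\le3C^2(L_{4r}-L_r)\tag{3}$$
for all points of differentiability $x,x'\in[z-r,z+r]$.

We may assume $L_{4r}>0$. Let $x,y$ be two such points and let $\sigma=\pm1$. Apply Lemma 11 to $\sigma g/L_{4r}$ on the intervals $[x-r,x+r]\subset[y-3r,y+3r]$, which lie in $[z-4r,z+4r]$. The mean of a nonnegative function on the first is at most three times its mean on the second. Therefore
$$0\le L_{4r}-\sigma g'(x)\le3C^2\big(L_{4r}-\sigma g'(y)\big).$$
For one of the two signs, $\sup_y\sigma g'(y)\ge L_r$. This proves (3).

As $r\downarrow0$, $L_r$ converges monotonically, so the right side of (3) tends to zero. Thus $g'$ extends continuously to the interior. Since $g$ is the integral of $g'$, it is $C^1$ there.

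**Maximum principle.** If $|g'|$ has a local maximum at $z$, then $L_{4r}=L_r$ for small $r$. By (3), $g'$ is constant near $z$. So the set where $|g'|$ attains its maximum over $[a,b]$ is both open and closed in $(a,b)$. We obtain the following.

> (MP) If $h$ is reachable and $C^1$ on $[a,b]$, then $|h'|$ attains its maximum at $a$ or at $b$.

**Concavity.** There is nothing to prove if $g$ is affine. Otherwise Lemma 8 makes $1/x$ reachable. Let $[a,b]$ lie in the interior of the domain, let $\ell$ be an affine function that is positive on $[a,b]$, and let $N$ be a primitive of $1/\ell(x)^2$.

The inverse $N^{-1}$ is either affine or a composition of $1/x$ with two affine maps. Hence $h=g\circ N^{-1}$ is reachable, and
$$|h'(N(x))|=\ell(x)^2|g'(x)|.$$
Put $q=|g'|^{-1/2}$, with values in $(0,\infty]$. By (MP), if $\ell\le q$ at $a$ and at $b$, then $\ell\le q$ on $[a,b]$.

If $q$ is infinite at an interior point, we can make $\ell$ arbitrarily large there. This gives $q=\infty$ throughout the interior, so $g$ is constant. Otherwise, taking $\ell$ to be a chord of $q$ shows that $q$ is concave. ∎

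## 5 Universal approximation at width one

We now prove Theorem 4. Width $\max\{d_x,d_y\}$ is necessary for every activation function (Cai, 2023, Lemma 1). Width $\max\{d_x,d_y,2\}$ suffices for ReLU (Kim et al., 2024, Theorem 1), and hence for $\rho$ by Corollary 3. It remains to prove the assertion about width one.

### 5.1 The two obstructions

If $\rho$ is monotone, then all chains are monotone, so they are not dense.

Let $\rho$ be terraced and non-monotone. Let $n$ be its number of maximal affine pieces, $A$ the total length of the non-constant ones, and $B>0$ the least length of a constant one. If an interval $J$ meets the interiors of two non-constant pieces, it contains a whole constant piece. Then $\rho$ is constant on a subinterval of $J$ of length $c|J|$, where $c=B/(n(A+B))$.

Call a continuous function on $[0,1]$ a *clamp* if it is affine on a subinterval $I$ and constant on each side of $I$. Follow a chain layer by layer. If the current map $f$ is a clamp, there are two possibilities.

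- If $f(I)$ meets the interior of at most one non-constant piece, then $\rho\circ f$ is again a clamp.
- Otherwise $\rho\circ f$ is constant on a subinterval of $I$ of length $c|I|$, as well as on each side of $I$. It is then constant on an interval of length $c/3$, and so are all later layers.

Thus every chain is affine on some subinterval of $[0,1]$ of length $c/3$. Its $L^p$ distance from $x^2$ is therefore bounded below by a positive constant.

### 5.2 Reaching step functions

Assume now that $\rho$ is neither monotone nor terraced. Non-monotonicity lets us move a distant point to any position while nearly fixing a given bounded set.

**Lemma 12.** *Let $y\in\mathbb R$. For all sufficiently large $|u|$ there is a chain $g_{u,y}$ with $g_{u,y}(u)=y$, and $g_{u,y}\to\mathrm{id}$ locally uniformly as $|u|\to\infty$.*

*Proof.* Since $\rho$ is not monotone, it attains every value in some open interval at least twice. By Sard's theorem, there are $z\ne z'$ that are not breakpoints, with $\rho(z)=\rho(z')$ and $\rho'(z)\rho'(z')\neq0$. The function
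$$\psi(w)=\frac{\rho(w)-\rho(z)}{(w-z)\rho'(z)}$$
changes sign at $z'$. Fix a compact interval around $z'$ that avoids $z$. For large $|u|$, it contains a point $w$ with $\psi(w)=y/u$. Put $a=(w-z)/u$ and
$$g_{u,y}(x)=\frac{\rho(z+ax)-\rho(z)}{a\rho'(z)}.$$
Then $g_{u,y}(u)=u\psi(w)=y$. As $|u|\to\infty$ we have $a\to0$, which gives the convergence. ∎

**Lemma 13.** *Let $\mathcal T_i=[a_i,b_i]$, $i=1,\dots,k$, be disjoint intervals in increasing order, and let $v_1,\dots,v_k\in\mathbb R$. The function equal to $v_i$ on $\mathcal T_i$ is reachable on $\bigcup_i\mathcal T_i$.*

This lemma completes the proof of Theorem 4. It suffices to approximate a continuous target with values in $[0,1]$. Choose short disjoint intervals of total length close to one, and a chain close to the target on them. Compose the chain with $\min\{\max\{x,0\},1\}$, which is reachable by Theorem 1. The error is then small on the intervals and at most one elsewhere.

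*Proof of Lemma 13.* By Theorem 1 we may use ReLU freely.

**Case 1: some piece of $\rho$ is not affine.** By Lemma 8, $1/x$ is reachable on compact subintervals of $(0,\infty)$.

Let $u<a\le y\le b$. We claim that the map which fixes $[a,b]$ pointwise and sends $u$ to $y$ is reachable on $\{u\}\cup[a,b]$. Put $M_\varepsilon(x)=1/(x-u+\varepsilon)$. The reachable maps $g_{1/\varepsilon,\,M_0(y)}\circ M_\varepsilon$ send $u$ to $M_0(y)$ and converge to $M_0$ on $[a,b]$ as $\varepsilon\downarrow0$. Composing the limit with $t\mapsto u+1/t$ proves the claim.

We now remove the intervals one at a time, as in the encoder of Kim et al. (2024). Put $a_{k+1}=b_k+1$. After translating the values, assume that all $v_i$ lie in $[a_{k+1},b]$ for some $b$. For $i=1,\dots,k$, first apply $x\mapsto\max\{x,b_i\}$, which collapses $\mathcal T_i$ to $b_i$. Then move $b_i$ to $v_i$ while fixing $[a_{i+1},b]$. Neither operation moves the later intervals or the values already placed.

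**Case 2: $\rho$ is piecewise affine.** We first find $s\ne0$ and $\eta>0$ such that
$$D_s(x)=s\min\{x,0\}+\max\{x-1,0\}$$
is reachable on $[-\eta,R]$ for every $R>0$.

Suppose two non-constant pieces are adjacent. Then $V_s(x)=s\min\{x,0\}+\max\{x,0\}$ is reachable on all compact intervals, for some $s\notin\{0,1\}$.

- If $s<0$, then $D_s$ is a rescaling of $\max\{V_s,1\}$.
- If $s>0$, then $V_{1/s}(x)=-V_s(-x)/s$ is also reachable. By iteration, so are $V_\sigma$ and $V_{1/\sigma}$ for $\sigma=\min\{s,1/s\}^n$. As $n\to\infty$, the maps $V_{1/\sigma}(V_\sigma(x-1)+\sigma)$ converge to $D_1$.

Suppose instead that no two non-constant pieces are adjacent. Since $\rho$ is not terraced, it has an unbounded non-constant piece. The adjacent piece is constant. Since $\rho$ is not monotone, that piece is bounded and is followed by another non-constant piece. After affine changes of the input and output, these three pieces give $D_s$.

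*Decoder.* Fix $\varepsilon>0$. We choose numbers $\lambda_j>0$, codewords $x_1=v_1$ and $x_{j+1}=x_j+s^{k-j}\lambda_j$, and chains $G_j$ such that
$$|G_j(x_i)-v_i|<\varepsilon\quad(i\le j),\qquad|G_j(v_i)-v_i|<\varepsilon\quad(i>j).$$
Start with $G_1=\mathrm{id}$. By Lemma 12 and continuity, $G_{j+1}=G_j\circ g_{x_{j+1},v_{j+1}}$ works for all large $\lambda_j$. We also require $\lambda_j>\sum_{l<j}|s|^{j-l}\lambda_l$.

*Encoder.* For small $\delta>0$, put $E_1(x)=\max\{x-b_1,0\}$ and
$$E_{j+1}=s\min\{E_j-\delta\lambda_j,0\}+\max\{E_j-(b_{j+1}-b_j),0\}.$$
By induction and the last requirement on $\lambda_j$, for $x\in\mathcal T_i$,
$$E_j(x)=\begin{cases}-\delta\sum_{l=i}^{j-1}s^{j-l}\lambda_l&\text{if }i\le j,\\x-b_j&\text{if }i>j.\end{cases}$$
Each step applies a rescaling of $D_s$ whose constant piece is $[\delta\lambda_j,\,b_{j+1}-b_j]$. It is evaluated at distance at most $O(\delta)$ to the left of that piece. So, for small $\delta$, $E_k$ is reachable on $\bigcup_i\mathcal T_i$.

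On $\mathcal T_i$ we have $x_k+E_k/\delta=x_i$. Composing this map with $G_k$ gives error less than $\varepsilon$. ∎

## 6 Conclusion

Among non-affine locally Lipschitz activation functions, ReLU has the least approximation power at every fixed width on compact domains. Any width that suffices for ReLU therefore suffices for all of them. We also determined exactly which piecewise $C^1$ activation functions are universal in $L^p$ at width one. Our argument uses compactness and gives no bound on the depth of the simulation. That depth, and a description of all continuous ReLU-like functions, remain open.

## A Proofs of the lemmas in Section 4.1

### A.1 Proof of Lemma 6

The hypotheses give $\delta\le2\eta$. They also show that $h=g-\delta$ maps each of $[0,1]$ and $[0,2\eta]$ into itself. Let $k=\lfloor1/(2\delta)\rfloor$, fix $x\in[0,1]$, and put $x_j=h^j(x)$. If $j\le k$ and $x_0,\dots,x_{j-1}\ge\eta$, then
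$$|x_j-(x-j\delta)|\le j\eta\delta\le\eta/2.$$

If this applies with $j=k$, then $x_k\ge0$ gives $|x_k-\mathrm{ReLU}(x-k\delta)|\le\eta/2$. Otherwise, take the first $j<k$ with $x_j<\eta$. Then $x_k\in[0,2\eta]$ and $x-k\delta\le x-j\delta\le3\eta/2$, so the same error is at most $2\eta$.

Since $|k\delta-1/2|\le2\eta$, the reachable map $h^k$ is within $4\eta$ of $\mathrm{ReLU}(x-1/2)$ on $[0,1]$. Let $\eta\to0$. ∎

### A.2 Proof of Lemma 7

**The lower limit in (1) is a limit.** Let $u$ be a direction and let $\varepsilon\in(0,1)$. Choose a compact interval $I'\subset U$ containing $I$ in its interior, and put $B=\max_{I'}|u|$. For any $t>0$ there are $s\in(0,\varepsilon t]$ and a chain $h$ with $|h-\mathrm{id}-su|\le\varepsilon s$ on $I'$.

Let $k=\lfloor t/s\rfloor$. For all small $t$, the first $k$ iterates of any $x\in I$ remain in $I'$ and within $(B+1)t$ of $x$. Along them, $u$ differs from $u(x)$ by at most $\varepsilon$. Hence
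$$|h^k(x)-x-tu(x)|\le(2+B)\varepsilon t.$$

**Closure properties.** Composing two approximations with the same $t$ now shows that a sum of directions is a direction. The following are also directions, directly from (1):

- affine functions and positive multiples of directions;
- locally uniform limits of directions;
- the functions $u(b+ax)/a$, where $u$ is a direction and $a\neq0$.

A convolution of a direction with a nonnegative smooth bump is a limit of positive combinations of its translates. It is therefore a smooth direction on a slightly smaller interval.

**Proof of (a).** Mollifying gives a smooth direction $v$ and a point $b$ with $v''(b)\neq0$. As $a\to0^\pm$,
$$\frac{v(b+ax)-v(b)-v'(b)ax}{a|a|}\longrightarrow\pm\frac{v''(b)}2x^2$$
locally uniformly. So every polynomial of degree at most two is a direction on $\mathbb R$.

Suppose that $u(x)=-x^2$ or $u(x)=-x^3$ is a direction on $\mathbb R$. Its forward flow preserves $[0,R]$. Given $\tau>0$, choose chains $h_n=\mathrm{id}+(\tau/n)u+o(1/n)$ on $[-1,R+1]$. By convergence of Euler's method, $h_n^n$ tends uniformly on $[0,R]$ to the time-$\tau$ flow of $u$. That flow is therefore reachable.

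The time-one flow of $-x^2$ is $1-1/(1+x)$. Thus $1/x$ is reachable on $[1,R+1]$ for every $R$, and scaling proves (a).

**Proof of (b).** Suppose that some mollification $v$ of a direction has $v'''(b)<0$. By the proof of (a), all polynomials of degree at most two are directions. Subtract from $v(b+ax)$ its second-order Taylor polynomial, divide by $a^3$, and let $a\downarrow0$. This shows that $-x^3$ is a direction on $\mathbb R$.

Its flow $x/\sqrt{1+2\tau x^2}$ is therefore reachable on every $[0,R]$. Conjugating by $1/x$ shows that $\sqrt{x^2+2\tau}$ is reachable on compact subintervals of $(0,\infty)$. By taking limits of translates, it is reachable on $[0,1]$.

With $\delta=\eta^2$, the function $g(x)=\sqrt{x^2+\delta^2}$ satisfies the hypotheses of Lemma 6. Indeed, $\delta\le g(x)\le x+\delta$, and for $x\ge\eta$,
$$0\le g(x)-x\le\frac{\delta^2}{2\eta}\le\eta\delta.$$
So $\rho$ is ReLU-like, a contradiction.

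Hence every direction $u$ satisfies $u'''\ge0$ as a distribution. This means that $u$ is $C^1$ and $u'$ is convex. ∎

### A.3 Proof of Lemma 8

Let $g$ be reachable, $C^1$, and non-affine. There is an interior point $z$ such that $g'(z)\ne0$ and $g'$ is not constant near $z$. For instance, between two interior points with different slopes, take the first point where $g'$ attains a fixed nonzero value strictly between those slopes. Normalize so that $g'(z)=1$.

Let $e(J)$ be the uniform distance on $J$ between $g$ and its chord $\ell_J$. Choose $J_n=[x_n,x_n+r_n]\subset[z-1/n,z+1/n]$ maximizing $e(J)/|J|^{1/2}$. The maximum is positive, and it is attained because $e(J)=O(|J|)$. Put
$$u_n(t)=\frac{(g-\ell_{J_n})(x_n+r_nt)}{e(J_n)},\qquad t\in[0,1].$$
Then $u_n(0)=u_n(1)=0$ and $\max|u_n|=1$.

By maximality, $u_n$ is within $k^{-1/2}$ of its piecewise affine interpolant on the grid of mesh $1/k$. That interpolant is $2k$-Lipschitz. This holds for every $k$, so the $u_n$ are equicontinuous. A subsequence converges uniformly to a function $u$. Since $u$ is nonzero and vanishes at both endpoints, it is not affine.

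The slope $s_n$ of $\ell_{J_n}$ tends to $1$, and $e(J_n)/r_n\to0$, because $g'$ is continuous. Since
$$\frac{g(x_n+r_nt)-g(x_n)}{s_nr_n}=t+\frac{e(J_n)}{s_nr_n}\,u_n(t),$$
$u$ is a direction on $(0,1)$. Apply Lemma 7(a). ∎

## B Proofs of the lemmas in Section 4.2

Recall that $\rho$ is not ReLU-like. By rescaling, we take $J=[-1,1]$.

### B.1 Proof of Lemma 9

Suppose that $g_n$ are counterexamples with $m_n=m(J)\to0$. Each $m_n$ is positive, since otherwise $g_n$ is a translation. After passing to a subsequence, the probability measures
$$d\mu_n=\frac{1-g_n'(x)}{2m_n}\,dx$$
converge weakly on $[-1,1]$ to a probability measure $\mu$.

**The limit has no atoms.** Suppose $\mu(\{z\})=\alpha>0$. Replacing $g_n(x)$ by $-g_n(-x)$ if necessary, assume $z<1$. Fix $\eta\in(0,1/4)$. Choose $r\in(0,1-z]$ with $\mu((z,z+r])<\eta\alpha/4$, and put $z'=\max\{z-\eta r/2,-1\}$.

The interval $[z',z'+r]$ is a neighborhood of $z$ in $[-1,1]$, and $[z'+\eta r,z'+r]\subset(z,z+r]$. So, for large $n$,
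$$\mu_n([z',z'+r])\ge\alpha/2,\qquad\mu_n([z'+\eta r,z'+r])\le\eta\alpha/4.\tag{4}$$
Define
$$v(x)=1-g_n'(z'+rx),\qquad\delta=\frac12\int_0^1v,\qquad g(x)=x+\int_x^1v.$$
The function $g$ is a rescaling of $g_n$, so it is reachable on $[0,1]$. Also $\delta>0$, and $\delta\to0$ as $n\to\infty$. We check the three conditions of Lemma 6.

- Since $0\le v\le2$, we have $g(x)\ge\max\{x,2\delta-x\}\ge\delta$.
- For large $n$, we have $g\le\eta+2\delta\le2\eta$ on $[0,\eta]$.
- By (4), $0\le g(x)-x\le\eta\delta$ on $[\eta,1]$.

Thus $\rho$ is ReLU-like, a contradiction.

**The limit has a concave density.** As $\mu$ has no atoms, the distribution functions $F_n$ of $\mu_n$ converge uniformly to the distribution function $F$ of $\mu$. Up to an additive constant, $g_n=\mathrm{id}-2m_nF_n$. So $-F$ is a direction on $(-1,1)$. By Lemma 7(b), $\mu$ has a concave density.

A concave probability density on $(-1,1)$ is at most $1$. Its even part is non-increasing in $|x|$, so its mean on $\theta J$ is at least $1/2$. Hence, for $g_n$,
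$$\frac{m(\theta J)}{m(J)}=\frac{\mu_n(\theta J)}\theta\longrightarrow\frac{\mu(\theta J)}\theta\in[1,2].$$
This contradicts the choice of $g_n$. ∎

### B.2 Proof of Lemma 10

Suppose that $g_n$ are counterexamples with $m_n=m(J)\to0$. Let $w_n$ be $g_n$ minus its chord on $J$. The chord has slope $s_n=1-m_n\to1$, and $w_n$ is $2$-Lipschitz. Put $b_n=\max|w_n|$. Then $b_n>0$, and $b_n\to0$ by (2).

**An interior Hölder estimate.** Let $d(x)=1-|x|$ and
$$H_n=\max_{x\ne y}\ \min\{d(x),d(y)\}^{1/2}\,\frac{|w_n(x)-w_n(y)|}{|x-y|^{1/2}}.$$
The maximum is attained because $w_n$ is Lipschitz. We claim that $H_n/b_n$ is bounded.

If not, pass to a subsequence on which it tends to infinity. Let $x_n<y_n$ attain the maximum, and put
$$r_n=y_n-x_n,\qquad d_n=\min\{d(x_n),d(y_n)\},\qquad\delta_n=\frac{|w_n(y_n)-w_n(x_n)|}{r_n}\in(0,2].$$
Since $H_n\le2b_n(d_n/r_n)^{1/2}$, we have $d_n/r_n\to\infty$. Define
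$$u_n(t)=\frac{w_n(x_n+r_nt)-w_n(x_n)}{r_n\delta_n},\qquad|t|\le d_n/r_n.$$
For $|t|,|t'|\le R$ and large $n$, maximality gives
$$|u_n(t)-u_n(t')|\le\Big(\frac{d_n}{d_n-Rr_n}\Big)^{1/2}|t-t'|^{1/2}.$$
Along a subsequence, $\delta_n\to\delta\in[0,2]$ and $u_n\to u$ locally uniformly on $\mathbb R$, where
$$|u(1)|=1,\qquad|u(t)|\le|t|^{1/2}.\tag{5}$$
The maps $G_n(t)=s_nt+\delta_nu_n(t)$ are rescalings of $g_n$, so they are reachable and $1$-Lipschitz.

*Case $\delta=0$.* The maps $G_n/s_n$ show that $u$ is a direction on $\mathbb R$. By Lemma 7(b), $u'$ is convex. A non-constant convex function on $\mathbb R$ tends to $+\infty$ at one end, which (5) rules out. So $u$ is affine, and this also contradicts (5).

*Case $\delta>0$.* The limit $G=\mathrm{id}+\delta u$ is $1$-Lipschitz and reachable on every compact interval. In particular $u$ is non-increasing, with $u(0)=0$ and $u(1)=-1$. Let $M(R)$ denote $m([-R,R])$ for $G$. By (5),
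$$0<M(R)=\delta\,\frac{u(-R)-u(R)}{2R}\le\delta R^{-1/2}\qquad(R\ge1).$$
Lemma 9 with ratio $1/16$ gives $M(16R)\ge M(R)/3$ for all large $R$. For a fixed large $R$ and every $j$, we obtain
$$3^{-j}M(R)\le M(16^jR)\le\delta\,4^{-j}R^{-1/2}.$$
This fails for large $j$, and the claim follows.

**Improvement of flatness.** By the claim, a subsequence of $w_n/b_n$ converges locally uniformly on $(-1,1)$ to a function $v$ with $|v|\le1$. Up to an additive constant,
$$\frac{g_n}{s_n}=\mathrm{id}+\frac{b_n}{s_n}\cdot\frac{w_n}{b_n}.$$
So $v$ is a direction, and $v'$ is convex by Lemma 7(b).

By the mean value theorem, each of the four intervals $\pm[0.6,0.7]$ and $\pm[0.8,0.9]$ contains a point where $|v'|\le20$. By convexity, $v'$ is then $400$-Lipschitz on $[-1/2,1/2]$. Thus $v$ is within $200\theta^2$ of its chord on $[-\theta,\theta]$. For $g_n$ we have $\beta(J)=b_n/2$, and therefore
$$\limsup_{n\to\infty}\frac{\beta(\theta J)}{\beta(J)}\le200\theta=\frac15.$$
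This contradicts the choice of $g_n$. ∎

## C Sharpness of Theorems 1 and 2

**Hölder continuity does not suffice.** Fix $\alpha\in(0,1)$ and put $\lambda=2^{-1/\alpha}<1/2$. Let $\mathcal C\subset[0,1]$ be the Cantor set obtained by keeping the two end intervals of relative length $\lambda$ at each step. Let $\rho$ be its Cantor function, extended by $\rho(x/\lambda)=2\rho(x)$ for $x>0$ and by zero for $x\le0$. Then $\rho$ is monotone, non-affine, and locally $\alpha$-Hölder. It is locally constant outside $\mathcal E=\bigcup_{j\ge0}\lambda^{-j}\mathcal C$.

Every interval $J$ has a subinterval of length $c|J|$ on which $\rho$ is constant, where $c=\lambda(1-2\lambda)/3$. If the middle third of $J$ avoids $\mathcal E$, this is clear. Otherwise $J$ contains a construction interval of length at least $\lambda|J|/3$, and we take its central gap.

Applying this to the first layer, every chain is either affine or constant on a subinterval of $[0,1]$ of length $c$. Such maps cannot converge to ReLU on $[-1,1]$.

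**The concave alternative is an obstruction.** Suppose $g$ is $C^1$, $g'\ne0$, and $q=|g'|^{-1/2}$ is concave. Bounding $q$ below by its chord and integrating $q^{-2}$ gives
$$\Big(\frac{g(y)-g(x)}{y-x}\Big)^2\le g'(x)g'(y).\tag{6}$$
Inequality (6) holds for affine maps and is preserved by composition.

Now let differentiable maps $g_n$ converge uniformly to ReLU on $[-1,1]$. The mean value theorem gives $x_n\in[-1,-1/2]$ and $y_n\in[1/2,1]$ with $g_n'(x_n)\to0$ and $g_n'(y_n)\to1$. The chord slope between these points is at least $1/4-o(1)$, so (6) fails for large $n$. Hence compositions of the maps allowed in Theorem 2 never approximate ReLU.

## D Minimum width of RNNs and BRNNs

### D.1 Additional notation

A recurrent cell of width $w$ maps a sequence $x[1],\dots,x[T]\in\mathbb R^w$ to
$$h[t]=\rho(Wh[t-1]+Ux[t]+b),\qquad h[0]=0.$$
A bidirectional cell outputs $Ah[t]+Bh'[t]\in\mathbb R^w$, where $h'$ is computed by a second recurrent cell running backward in time.

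An RNN or BRNN is a composition of the corresponding cells between two token-wise affine maps. We include a bias in the output map. Without it, the output tokens of a ReLU RNN of width $d_y$ would lie in a half-space through the origin. A function is *past-dependent* if its output at time $t$ depends only on $x[1],\dots,x[t]$.

### D.2 Proof of Theorem 5

**Lower bounds.** The first output token of an RNN is a $\rho$ network of the first input token, of the same width. So Theorem 4 gives the lower bound for RNNs.

A BRNN of width less than $d_x$ factors through a non-injective linear map. One of width less than $d_y$ takes values in a proper affine subspace. Neither kind of function is dense in $L^p$, by the proof of Lemma 1 in Cai (2023).

**Token-wise maps.** For the upper bounds we follow the coding scheme of Park et al. (2021), Song et al. (2023), and Kim et al. (2024). Let $w$ be the claimed width. Call a token-wise map *available* if it is a locally uniform limit of networks of width $w$ with zero recurrent weights. We need two facts.

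- **Encoding.** For any $\alpha,\gamma>0$ and any open interval $I$, there are disjoint measurable sets $\mathcal T_1,\dots,\mathcal T_k\subset[0,1]^{d_x}$ of diameter at most $\alpha$ and total measure at least $1-\gamma$, and distinct $c_1,\dots,c_k\in I$, such that available maps approximate $\sum_ic_i\mathbf 1_{\mathcal T_i}$ uniformly on $\bigcup_i\mathcal T_i$.
- **Decoding.** Any assignment of vectors in $[0,1]^{d_y}$ to finitely many distinct scalars is approximated by available maps $\mathbb R\to[0,1]^{d_y}$.

For ReLU networks of width $\max\{d_x,d_y,2\}$, these are Lemmas 5 and 6 of Kim et al. (2024), after an affine change of the codewords. So Corollary 3 gives both facts when $w\ge2$. For RNNs with $w=1$, they follow from Lemma 13 and clamping.

For BRNNs with $w=1$, choose $z$ with $\rho'(z)\ne0$. One bidirectional cell computes
$$\rho(x)-\frac{\lambda}{\varepsilon\rho'(z)}\,\rho(z+\varepsilon x).$$
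Up to an additive constant, this converges locally uniformly to $\tilde\rho(x)=\rho(x)-\lambda x$ as $\varepsilon\to0$. If $\lambda$ lies strictly between two chord slopes of $\rho$, then $\tilde\rho$ is not monotone. It is bounded for at most one $\lambda$, so we can also ensure that it is not terraced. Lemma 13 and Theorem 1, applied to $\tilde\rho$, give both facts.

**Encoding the sequence.** Choose a bounded open interval $I$ on which $\rho$ is injective and nowhere zero. Take the codewords in $I$, and put $B_0=\sup_I|\rho|$. For small $\kappa>0$, the intervals $[c_i-\kappa B_0,c_i+\kappa B_0]$ are disjoint and lie in $I$. Consider the cell of width one
$$h[t]=\rho(\kappa h[t-1]+c_{i_t}).$$
The value $h[t]$ determines $i_t$ and $h[t-1]$, and $h[t-1]=0$ exactly when $t=1$. Hence $h[t]$ determines $t$ and $(i_1,\dots,i_t)$.

For a BRNN, run the same cell backward and output $h[t]+\xi h'[t]$. There are finitely many pairs $(h[t],h'[t])$, and all but finitely many $\xi$ separate them. The output then determines $t$ and the whole word $(i_1,\dots,i_T)$.

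**Error estimate.** It suffices to treat a continuous target with values in $[0,1]^{d_y\times T}$, past-dependent in the RNN case. Fix a point in each nonempty $\mathcal T_i$. Choose a decoder that sends each output of the cell close to the target token at the corresponding sequence of points. Then choose the encoder accurately enough for this continuous decoder.

If all input tokens lie in $\bigcup_i\mathcal T_i$, the error can be made arbitrarily small by taking $\alpha$ small. The remaining inputs have measure at most $T\gamma$, and the error there is at most one in each coordinate. So the $L^p$ error is arbitrarily small. Finally, replace the available maps by networks that approximate them uniformly on the relevant compact sets. ∎
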